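# SIMULATION FROM ESTIMATED MARKOV TRANSITION FUNCTIONS: LONG-RUN CONSISTENCY AND ITS FAILURE

Claude

*Autonomous unpublished manuscript*

Let $\{X_t\}$ be a stationary ergodic Markov chain. A common way to imitate it is to sort $n$ observations into cells, and to move from each cell to the successor of a randomly chosen member. We ask whether the resulting series converges to the true process over an infinite horizon, in Ornstein's distance $\bar d$. We prove that it does so with probability 1, for every choice of shrinking cells of complexity $o(n)$, if the chain forgets its present state in at least one direction of time. This covers all aperiodic positive Harris chains, with no smoothness assumption or mixing rate. For Bernoulli local diffeomorphisms of a compact manifold, the condition is also necessary for consistency under all such choices, and it is equivalent to Rokhlin's entropy formula. Both customary choices of cells can fail. Evenly spaced grids with $o(n)$ shrinking cells fail for every hyperbolic automorphism of a torus with its uniform law. Asymptotically optimal K-means with $o(n/\log n)$ shrinking cells fails on a nonempty $C^1$-open set of area-preserving $C^2$ diffeomorphisms of the two-torus.

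*AMS subject classifications.* Primary 62M05; secondary 62G09, 37A35.

*Key words and phrases.* Markov chain, Markov state model, Ornstein distance, K-means, entropy.

**1. Introduction.** Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary ergodic Markov chain with marginal law $\pi$ and transition operator $Pf(x)=E[f(X_1)\mid X_0=x]$. The state space $S$ is Polish, with a metric $\rho\le1$. On a Euclidean space or a manifold, $\rho$ is the usual distance truncated at 1. Orbits $X_{t+1}=TX_t$ of measure-preserving maps are included. For two random sequences $U$ and $V$, put

$$\bar d_m(U,V)=\inf E\Big[\frac1m\sum_{t=1}^m\rho(U_t,V_t)\Big],\qquad \bar d(U,V)=\limsup_m\bar d_m(U,V),$$

where the infimum is over all couplings of $U_1^m=(U_1,\dots,U_m)$ and $V_1^m$. This is Ornstein's distance [10], in the form given in [7]. Convergence in $\bar d$ implies, for example, that the autocovariances of any bounded Lipschitz function converge uniformly in the lag. The book [17] contains the entropy theory we use.

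Yakowitz [18] estimated the transition function by grouping the observations around representative states, which he placed on an even grid or chose by K-means. He proved consistency for one step of the chain. His application was the modelling of river flow, and he judged the estimate by plotting a series simulated from it next to a real one. Small $\bar d$ is the exact form of that test: arbitrarily long plots of the two series can be made nearly to coincide.

Our purpose is to determine when the method passes this test. Theorem 1 shows that it does if the chain forgets its state either forward or backward in time, for any shrinking cells of complexity $o(n)$. Theorem 2 gives the converse for Bernoulli local diffeomorphisms. Theorems 3 and 4 show that, on suitable hyperbolic maps of a torus, the grid and K-means themselves fail. The cause is a loss of entropy. Although the simulator injects fresh randomness at each step, its output at any fixed resolution is more predictable than the deterministic system it imitates.

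The same construction is now widely used under the name of Markov state model. Error bounds such as those of [16] concern the evolution of one-time marginals. The Markov bootstrap has been justified for particular statistics under smoothness and strong ergodicity conditions [14, 15]. Under ergodicity alone, partition estimates can be inconsistent in $L^1(\pi)$ [9]; we avoid this difficulty by measuring errors under the empirical law.

Ornstein and Weiss recovered every finite-valued Bernoulli process in $\bar d$ by concatenating long blocks [12], and they proposed closeness of this kind as a notion of stability for chaotic systems [13]. We know of no published $\bar d$ theory for one-step simulators on a general state space. The nearest negative result is that of Blank, Keller and Liverani [2], who found spurious eigenvalues for square grids and certain toral automorphisms. They asked whether this is an arithmetic accident of linear maps. Theorem 4 does not concern eigenvalues, but it shows that failure in $\bar d$ is not such an accident.

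**2. Construction of a consistent simulator.** A *quantizer* is a Borel map $c:S\to S$ with finitely many values. Its values are the representative states and its level sets are the *cells*.

Take a record $X_1,\dots,X_n$ and a quantizer $c_n$, and read indices modulo $n$. Define a stationary chain of indices as follows. The index $J_t$ is uniform on $\{1,\dots,n\}$. The index $J_t'$ is drawn uniformly from those $i$ for which $X_i$ lies in the cell of $X_{J_t}$. Then $J_{t+1}=J'_t+1$. Put

$$X^*_t=X_{J_t},\qquad X'_t=X_{J'_t},\qquad D_n=\bar d(X^*,X).$$

The law of $X^*$ is conditional on the record, and $E^*$ denotes the corresponding expectation. This is the estimator of [18], except that we keep sparse cells and close the record into a circle.

A rule for choosing $c_n$ is *admissible* if $c_n$ is selected, in any data-dependent way, from a nonrandom finite list $\mathcal C_n$ of quantizers with at most $M_n$ cells each, and

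$$M_n+\log|\mathcal C_n|=o(n),\qquad \frac1n\sum_{i\le n}\rho(X_i,c_n(X_i))\to0\quad\text{a.s.}\tag{2.1}$$

Taking the nearest of the first $n^{1/2}$ points of a dense sequence, as in [18], is admissible. So is optimal K-means in $\mathbb R^d$, with centers rounded to $n^{-1}\mathbb Z^d\cap[-n,n]^d$, if $E|X_0|^2<\infty$, $M_n\to\infty$ and $M_n\log n=o(n)$.

Writing $\mathcal L$ for a law, we say that the chain *forgets forward* if

$$E\,\bar d_m\big(\mathcal L(X_1^m\mid X_0),\ \mathcal L(X_1^m)\big)\to0.\tag{2.2}$$

It *forgets backward* if $\{X_{-t}\}$ forgets forward. This is Ornstein's very weak Bernoulli condition, with conditioning on the exact state.

THEOREM 1. *If a stationary ergodic Markov chain forgets forward or backward, then $D_n\to0$ with probability 1 for every admissible rule.*

PROOF. For functions on $\{1,\dots,n\}$, let $\|g\|_n^2=n^{-1}\sum g(i)^2$. Identify a function $f$ on $S$ with $i\mapsto f(X_i)$. Averaging over cells is an orthogonal projection $\Pi_n$. The transition operator of $\{J_t\}$ is the contraction $Q_ng=\Pi_n[g(\cdot+1)]$. We first show that for each Borel $f$ with $|f|\le1$,

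$$\|Q_nf-Pf\|_n\to0\quad\text{a.s.}\tag{2.3}$$

Let $\eta_i=f(X_{i+1})-Pf(X_i)$, using the true $X_{n+1}$. Then $Q_nf$ is within $2n^{-1/2}$ of $\Pi_nPf+\Pi_n\eta$. Also

$$\|\Pi_n\eta\|_n^2\le\frac2n\max_s\sum_{i\le n}s(X_i)\eta_i,$$

where $s$ runs over the $\pm1$-valued functions that are constant on the cells of some member of $\mathcal C_n$. Each sum is a martingale. By Azuma's inequality, the maximum exceeds $n\delta$ with probability at most $|\mathcal C_n|2^{M_n}e^{-n\delta^2/8}$. These bounds are summable, so $\|\Pi_n\eta\|_n\to0$ a.s.

If $g$ is bounded and Lipschitz, then (2.1) and the ergodic theorem give

$$\|Pf-\Pi_nPf\|_n\le\|Pf-g\circ c_n\|_n\to\|Pf-g\|_{L^2(\pi)}.$$

The limit can be made arbitrarily small, which proves (2.3). Since $Q_n$ is a contraction, induction gives, for bounded Borel $f_1,\dots,f_m$,

$$\big\|Q_n(f_1Q_n(f_2\cdots Q_nf_m))-P(f_1P(f_2\cdots Pf_m))\big\|_n\to0\quad\text{a.s.}\tag{2.4}$$

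Suppose the chain forgets forward. Given $\delta>0$, choose $m$ so that the expectation in (2.2) is below $\delta$, and choose a quantizer $a$ with $E\rho(X_0,a(X_0))<\delta$. Let $\bar p$ be the law of the word $(a(X_1),\dots,a(X_m))$, and let $p(x)$ be its law given $X_0=x$. Then $\int\bar d_m(p(x),\bar p)\,d\pi<3\delta$.

Let $p_n(i)$ be the law of the corresponding simulated word given $J_0=i$. By (2.4), the total variation distance between $p_n(i)$ and $p(X_i)$ tends to 0 on average over $i$. Hence, almost surely,

$$\limsup_n\frac1n\sum_{i\le n}\bar d_m(p_n(i),\bar p)\le3\delta.$$

We now couple block by block, as in [10]. Given everything up to time $jm$, the next simulated word has law $p_n(J_{jm})$. Couple it optimally with a word of law $\bar p$. The attached words are independent, because each has conditional law $\bar p$. Since $J_{jm}$ is uniform, $X^*$ lies within $4\delta+o(1)$ of an independent concatenation of $\bar p$-words. The same coupling puts $X$ within $4\delta$ of that process. Thus $\limsup D_n\le8\delta$.

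Suppose instead that the chain forgets backward. The pair $(J_t,J'_t)$ has a symmetric law, so $\{X'_{-t}\}$ is the simulator built from the reversed record. The variables $f(X_{i-1})-E[f(X_{i-1})\mid X_i]$ are martingale differences when read from $i=n$ down to $1$. The argument above therefore gives $\bar d(X',X)\to0$. Finally, $E^*\rho(X_0^*,X'_0)\to0$ by (2.1). ∎

Relation (2.4) did not use forgetting. Under an admissible rule, the finite-dimensional distributions of $X^*$ therefore converge for every stationary ergodic chain.

Three classes of chains satisfy the hypothesis of the theorem.

(a) *Aperiodic positive Harris chains.* The distance in (2.2) is at most $k/m+\|P^k(X_0,\cdot)-\pi\|_{TV}$ for every $k$. Here the record may have any initial law, since the proof needs only the martingale property and the strong law for bounded functions.

(b) *Chains whose copies from any two starting points can be coupled so that their expected distance tends to 0.* Stable linear autoregressions with discrete noise are examples that need not be Harris.

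(c) *Bernoulli maps with a finite one-sided generator.* A process is *Bernoulli* if it is isomorphic to an independent one. For a finite partition $\alpha$, write $\alpha_t$ for the cell of $X_t$. For a Bernoulli process, [10, 11] give

$$E\,\bar d_m\big(\mathcal L(\alpha_{-m}^{-1}\mid\alpha_0^\infty),\ \mathcal L(\alpha_{-m}^{-1})\big)\to0\tag{2.5}$$

in the Hamming metric. If $\alpha$ refines a one-sided generator, conditioning on $\alpha_0^\infty$ is conditioning on $X_0$. So the chain forgets backward. An example is $x\mapsto4x(1-x)$ with the arcsine law.

**3. A converse for smooth maps.** Let $h_\alpha=\inf_m H(\alpha_1^m)/m$ and $h=\sup_\alpha h_\alpha$. Call $\alpha$ *regular* if its cells have $\pi$-null boundaries. On a compact space there are regular partitions of arbitrarily small diameter, and their entropies $h_\alpha$ tend to $h$. All our lower bounds rest on the following standard fact.

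LEMMA 1. *Let $\alpha$ be regular and $h'<h_\alpha$. There is $b>0$ such that, for every $m$, any random sequence $\hat X$ with $H(\alpha(\hat X_1),\dots,\alpha(\hat X_m))\le mh'$ satisfies $\bar d_m(\hat X,X)\ge b$.*

PROOF. Under a coupling of cost below $b$, the average probability that $\alpha(\hat X_t)\ne\alpha_t$ is at most $\sqrt b+\pi\{x:x\text{ is within }\sqrt b\text{ of another cell}\}$. This tends to 0 with $b$. For small $b$, Fano's inequality would then give $H(\alpha_1^m)<mh_\alpha$, which is impossible. ∎

THEOREM 2. *Let $T$ be a $C^1$ map of a compact Riemannian manifold with everywhere nonsingular derivative. Suppose the stationary chain $X_{t+1}=TX_t$ is Bernoulli. The following are equivalent.*

(i) *$D_n\to0$ with probability 1 for every admissible rule.*

(ii) *The chain forgets backward.*

(iii) *$H(X_0\mid X_1)=h$.*

*If they fail, some nonrandom admissible rule has $\liminf D_n>0$ with probability 1.*

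Condition (iii) is Rokhlin's formula. It says that the choice among preimages accounts for all the entropy. It fails for every diffeomorphism with $h>0$.

PROOF. There is $K\ge1$ such that, for every partition $\alpha$ of small enough diameter,

$$\rho(x,y)\le K\rho(Tx,Ty)\quad\text{whenever }\alpha(x)=\alpha(y).\tag{3.1}$$

Thus $\alpha_t$ and $X_{t+1}$ determine $X_t$. Writing $h_0=H(X_0\mid X_1)$, we obtain

$$H(\alpha_{-m}^{-1}\mid X_0)=mh_0\le mh_\alpha=H(\alpha_{-m}^{-1}\mid\alpha_0^\infty).$$

Under (iii) equality holds. The two conditional laws of $\alpha_{-m}^{-1}$ then coincide, and (2.5) gives (ii). Theorem 1 shows that (ii) implies (i).

Now suppose (iii) fails. Fix a regular $\alpha$ satisfying (3.1) with $\gamma=(h_\alpha-h_0)/5>0$. Note that $\pi$ has no atoms. We shall arrange that the simulator occasionally writes a description of its present state into its future, which makes its past easier to guess.

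*Two predictors.* Choose positive conditional probabilities $g(a\mid y)$, continuous in $y$, with

$$-E\log g(\alpha_0\mid X_1)<h_0+\gamma.$$

For some $C$ and all $m$, the manifold can be partitioned into at most $e^{Cm}$ *boxes* of diameter at most $(2K)^{-m}$. Fix an integer $\ell\ge2$ with $\ell h_\alpha/2>C+1$, and put $L=\ell m$. Then choose $r\ge1$ and positive conditional probabilities $q$ with

$$h_\alpha\le-E\log q(\alpha_0\mid\alpha_1^r)<h_\alpha+\gamma/(16\ell).$$

The bounded variables $\psi_t=\log g(\alpha_t\mid X_{t+1})-\log q(\alpha_t\mid\alpha_{t+1}^{t+r})$ have mean greater than $4\gamma$.

Call $(\alpha(Tx),\dots,\alpha(T^{L-1}x))$ the *word* of $x$. Let $G$ be the set of $x$ whose word has probability at most $e^{-(C+1)m}$ and for which

$$E\Big[\sum_{t=-m}^{-r}\psi_t\ \Big|\ X_0=x\Big]\ge4\gamma m.\tag{3.2}$$

By the Shannon–McMillan and ergodic theorems, $\pi(G)\to1$ as $m\to\infty$.

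*An exchange of states.* Take a set of positive measure at most $1/(2L)$. Let $R_0$ consist of the points whose first entrance time to it is a positive multiple of $L$. The probabilities of successive entrance times are nonincreasing, so $\pi(R_0)\ge1/(2L)$. The sets $T^{-j}R_0$, $0\le j<L$, are disjoint. For large $m$ one of them, say $R$, has $\pi(R\cap G)\ge3/(8L)$. Returns to $R$ take at least $L$ steps.

Choose $R_1\subset R\cap G$ of measure $1/(8L)$. The words cut $(R\cap G)\setminus R_1$ into pieces of measure at most $e^{-(C+1)m}$. Allot whole pieces to each box in turn, until their measure reaches that of the part of $R_1$ in the box. The total excess is at most $e^{-m}<1/(8L)$, so the supply suffices.

By the isomorphism theorem for nonatomic measure spaces, there is a $\pi$-preserving involution $\tau$ that exchanges the part of $R_1$ in each box with a subset of its allotment, and fixes all other points. For $x\in R_1$, the word of $\tau x$ determines the box of $x$.

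Let $\tilde X$ be the chain with stationary law $\pi$ that moves from $x$ to $Tx$ or to $T\tau x$, according to a fair coin. Its visits to $R$ are at least $L$ apart. Let $B_s$ indicate that $\tilde X_s\in R_1$ and the coin selects $\tau$. This event has probability $1/(16L)$.

Given $B_s=1$, the segment $\tilde X_{s-m}^s$ has the law of $X_{-m}^0$ given $X_0\in R_1$. Moreover the symbols $\tilde\alpha_{s+1}^{s+L-1}$ reveal the box of $\tilde X_s$. By (3.1), for $s-m\le t<s$, the time $s$ and the symbols $\tilde\alpha_{t+1}^\infty$ locate $\tilde X_{t+1}$ to within $2^{-m}$.

*The loss of entropy.* Predict $\tilde\alpha_t$ from the future of $(\tilde\alpha,B)$ as follows. If $B_s=1$ for some $s\in[t+r,t+m]$, necessarily unique, use $g$ at the estimated position of $\tilde X_{t+1}$. Otherwise use $q$.

Using $q$ throughout would give the same expected logarithmic loss as for $X$, up to $O(r/L)$. By (3.2), stationarity and the uniform continuity of $\log g$, switching to $g$ saves at least $(4\gamma m-o(m))/(16L)$. Conditional entropy is at most the expected loss of any predictor. So for large $m$ the entropy rate of $\tilde\alpha$ is at most

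$$H(B_0)+h_\alpha+\frac{\gamma}{16\ell}-\frac{4\gamma}{16\ell}+o(1)<h',\qquad\text{where } h'=h_\alpha-\frac\gamma{8\ell}.$$

Hence $H(\tilde\alpha_1^k)<kh'$ for some $k$. The number $h'$ does not depend on $m$.

*Passage to quantizers.* Let $\zeta_j$ be increasing finite partitions whose diameters tend to 0. Let $\beta_j$ classify $x$ by the unordered pair $\{\zeta_j(x),\zeta_j(\tau x)\}$, and pick a representative state in each cell. The cells of $\beta_j$ that are not contained in a cell of $\zeta_j$ have total measure at most $1/L$.

For fixed $j$, let $n\to\infty$. By the ergodic theorem, the law of $k$ consecutive simulated $\alpha$-symbols tends a.s. to the corresponding law for the chain that resamples from $\pi$ within its $\beta_j$-cell and then applies $T$. As $j\to\infty$, this tends to the law of $\tilde\alpha_1^k$, because $E[f\mid\beta_j]\to(f+f\circ\tau)/2$ by martingale convergence.

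So for each large $m$ there is a quantizer $c^{(m)}$ for which, almost surely for all large $n$, the average in (2.1) is below $3/L$ and $k$ consecutive simulated symbols have entropy below $kh'$. Subadditivity and Lemma 1 then give $D_n\ge b$, with $b$ independent of $m$.

Choose increasing $n_m$ so that these statements hold for all $n\ge n_m$ with probability at least $1-2^{-m}$, and so that $c^{(m)}$ has at most $n_m/m$ cells. Use $c^{(m)}$ for $n_m\le n<n_{m+1}$. The Borel–Cantelli lemma completes the proof. ∎

**4. Applications to evenly spaced grids.** The cells in the last proof were designed to fail. We now show that ordinary cells fail too. From here on, $S=\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$, and $\pi$ is Lebesgue measure.

Let $A$ be a nonsingular integer matrix with no eigenvalue of modulus 1. Write $x=x^u+x^s$ for the decomposition into its expanding and contracting subspaces $E^u$ and $E^s$. The map $Tx=Ax$ is ergodic and has entropy $h=\log|\det(A|_{E^u})|$.

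THEOREM 3. *Let $X_{t+1}=AX_t \pmod 1$. Let the cells be the $M_n=N^d$ cubes of side $1/N$, where $N\to\infty$ and $N^d=o(n)$.*

(a) *If $E^s=\{0\}$, then $D_n\to0$ with probability 1.*

(b) *If $E^u\cap\mathbb Z^d=\{0\}$, then $\Pr[D_n\ge b]\to1$ for some $b>0$.*

Part (b) covers every hyperbolic automorphism. It also covers every $A$ with irreducible characteristic polynomial and $E^s\ne\{0\}$. In the irreducible case, therefore, the grid is consistent exactly when $A$ is expanding.

PROOF. In case (a), the reversed chain lifts to $x\mapsto A^{-1}(x+z)$, where $z$ is uniform on a set of representatives of $\mathbb Z^d/A\mathbb Z^d$. Copies driven by the same $z$'s approach each other, so Theorem 1 applies. We turn to (b).

*A reduction.* Let $\pi_n$ be the empirical law of the record. Call a sequence of records *well spread* if a point of law $\pi_n$ can be coupled with a uniform point so that they are within $o(M_n^{-1/d})$ of each other with probability $1-o(1)$.

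Let $\kappa_r$ be a smooth probability density scaled to a ball of radius $r$. The records are well spread if

$$\|\pi_n*\kappa_{r_n}-1\|_2\to0\quad\text{for some }r_n=o(M_n^{-1/d}).\tag{4.1}$$

A nontrivial character evaluated at $X_1,X_2,\dots$ gives an orthonormal sequence. Hence $E\|\pi_n*\kappa_r-1\|_2^2=O(1/(nr^d))$, and (4.1) holds in probability for suitable $r_n$. If (b) were false, we could therefore select a well spread sequence of records along which $D_n\to0$. We show that no such sequence exists.

*The rounding errors.* Write $X'_t=(Z_t+V_t)/N$, where $Z_t=\lfloor NX_t^*\rfloor$, and put $\xi_{t+1}=\lfloor AV_t\rfloor$. Unless $J'_t=n$,

$$Z_{t+1}=AZ_t+\xi_{t+1}\pmod N.\tag{4.2}$$

The $\xi_t$ lie in a fixed finite set. Let $p$ be the law of $\lfloor AV\rfloor$ for $V$ uniform on $[0,1)^d$. The law of $\xi_{t+1}$ given the past depends only on $Z_t$. For well spread records, its mean total variation distance from $p$ tends to 0. Thus any $k$ consecutive $\xi$'s are asymptotically independent with law $p$.

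For the next two steps, let the $\xi_t$ be exactly independent with law $p$, and put $W_k=\sum_{t=1}^kA^{k-t}\xi_t$. We claim that

$$H(W_k)<kh\quad\text{for some }k.\tag{4.3}$$

The route from nondecaying Fourier coefficients to a loss of entropy is that of Erdős [5] and Garsia [6]. See [4] for the role of this entropy in one-dimensional recursions like (4.2).

*A law without a density.* Put

$$U=\sum_{t\ge1}A^{-t}\xi^u_t,\qquad U'=-\sum_{t\le0}A^{-t}\xi_t^s.$$

These variables are bounded and independent. Since $A(U+U')-\xi_1$ has the law of $U+U'$, the law $\nu$ of $U+U'$ modulo 1 is $T$-invariant.

Suppose $\nu$ were uniform. Smoothing the laws of $U$ and $U'$ would give continuous, compactly supported densities $f$ and $g$ with

$$\sum_{z\in\mathbb Z^d}f(u-z^u)\,g(s-z^s)=\text{const},\qquad u\in E^u,\ s\in E^s.\tag{4.4}$$

The points $z^s$ are distinct by hypothesis. The points $z^u$ are distinct because $A^tz$ cannot tend to 0 for a nonzero integer vector $z$. Distinct translates of a compactly supported density are linearly independent, as one sees from Fourier transforms.

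Let $f$ and $g$ be supported within radius $a$, and restrict (4.4) to $|u|,|s|\le R$. Only the set $I=\{z:|z^u|,|z^s|\le R+a\}$ contributes. The translates indexed by $I'=\{z:|z^u|,|z^s|\le R-a\}$ remain independent after restriction.

So as $u$ varies, the vectors $(f(u-z^u))_{z\in I}$ span a subspace of $\mathbb R^I$ of dimension at least $|I'|$. The same holds for $g$. The inner product between these two subspaces has rank at least $2|I'|-|I|$, which tends to infinity with $R$. But by (4.4) its rank is 1. Hence $\nu$ is not uniform.

Take a nonzero integer row vector $l$ with $\hat\nu(l)\ne0$. By invariance and independence,

$$|E\exp(2\pi i\,lA^tU)|\ge|\hat\nu(l)|\quad\text{for all }t\ge0.$$

The form $l$ does not vanish on $E^u$, since otherwise $lA^t\to0$. Its images $lA^t$ therefore tend to infinity on $E^u$. By the Riemann–Lebesgue lemma, $U$ has no density.

*Proof of* (4.3). Let $V$ be uniform on $[0,1)^d$ and independent of the $\xi$'s. The differential entropy of $W_k+V$ is $H(W_k)$, and its stable component is bounded uniformly in $k$. By subadditivity, $A^{-k}(W_k+V)^u$ has differential entropy at least $H(W_k)-kh-C$.

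These last variables are uniformly bounded and converge to $U$. If (4.3) failed, their densities would be uniformly integrable, and $U$ would have a density. This proves (4.3).

*Conclusion.* Fix $k$ as in (4.3), and choose $h'$ and a regular $\alpha$ with $H(W_k)/k<h'<h_\alpha$. Cut the simulated path into blocks of length $k$. Describe each block by its sum $W_k$. If it uses the index $J'_t=n$, which has probability at most $k/n$, describe it by its final $Z$ instead. Each description has entropy at most $H(W_k)+o(1)$.

Together with $Z_0$, the descriptions determine every $Z_{jk}$. Put $\hat X_{jk+i}=A^iZ_{jk}/N$ for $1\le i\le k$. Then $E^*\rho(\hat X_t,X^*_t)=O(1/N+1/n)$. For each large $n$, we have $H(\hat X_1^m)\le mh'$ for all large $m$. Lemma 1 gives $\liminf D_n>0$. ∎

The failure can be seen in an ordinary correlogram. Take $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and an unlimited record, so that the cell-to-cell probabilities are exact. Then $\xi=\epsilon(1,0)+\epsilon'(1,1)$, with independent fair bits $\epsilon$ and $\epsilon'$.

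Let $F_i$ be the Fibonacci numbers, let $j$ be odd, and take $N=F_{j-1}+F_{j+1}$. Then $A^j\equiv I\pmod N$. By (4.2), the autocorrelation of $\exp(2\pi iZ_t^{(1)}/N)$ at lag $j$ has modulus

$$\prod_{i=1}^{2j}\Big|\cos\frac{\pi F_i}N\Big|\ \longrightarrow\ \cos\frac\pi{\sqrt5}\,\prod_{i\ge1}\cos^2\frac{\pi\varphi^{-i}}{\sqrt5}\approx0.0425,$$

where $\varphi=(1+\sqrt5)/2$. For the true series, $\exp(2\pi iX_t^{(1)})$ is uncorrelated at every nonzero lag. Refining the grid along this sequence delays the spurious correlation but does not remove it.

**5. Representative states chosen by K-means.** Section 4 of [18] proposes choosing the representative states to minimize

$$\frac1n\sum_{i\le n}|X_i-c_n(X_i)|^2.\tag{5.1}$$

This removes the arithmetic relation between the cells and the map. The failure nevertheless persists, and it survives nonlinear perturbation.

Let $A$ be a symmetric $2\times2$ integer matrix with determinant 1 and an eigenvalue $\lambda\ge300$. An example is the sixth power of the matrix just considered.

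THEOREM 4. *Let $T$ be an area-preserving $C^2$ diffeomorphism of the two-torus that is sufficiently close to $A$ in the $C^1$ topology, and let $X_{t+1}=TX_t$. Suppose $M_n\to\infty$ and $M_n\log n=o(n)$. Let $c_n$ be a nearest-neighbor quantizer with $M_n$ states in the unit square, for which* (5.1) *is within a factor $1+o(1)$ of its minimum. Then $\Pr[D_n\ge b]\to1$ for some $b>0$.*

PROOF. The map $T$ is Anosov, and correlations of Lipschitz functions decay exponentially [3]. Hence $E\|\pi_n*\kappa_r-1\|_2^2=O(\log(1/r)/(nr^2))$, and (4.1) holds in probability. As before, it suffices to assume that $D_n\to0$ along a well spread sequence of records and derive a contradiction.

*The cells are nearly hexagonal.* Put $\sigma=(2/(\sqrt3M))^{1/2}$, with $M=M_n$. Let $V$ be uniform on the hexagonal cell of a triangular lattice of spacing 1. Direct integration gives

$$E|V|^2=\frac5{36},\qquad E|V|^4=\frac7{270},\qquad E|V|^6=\frac{83}{15120}.\tag{5.2}$$

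We use the following theorem of Gruber [8]. Suppose sets of $M$ points have mean squared distance $(5/36+o(1))\sigma^2$ from a uniform point of the square, which is asymptotically the least possible. Then all but $o(M)$ of the points have exactly six others within $1.1\sigma$. These six lie within $o(\sigma)$ of the vertices of a regular hexagon of side $\sigma$ centered at the point.

Comparison with a triangular lattice shows that (5.1) is at most $(5/36+o(1))\sigma^2$. Since the records are well spread, the same bound holds under the uniform law when distances are truncated at $R_n\sigma$, for some $R_n\to\infty$. Adding a grid of mesh $R_n\sigma$, which has $o(M)$ points, removes the truncation. Gruber's theorem then applies.

Only $o(M)$ points lie within a bounded number of neighbor steps of an exceptional or added point. Therefore, for fixed $R$ and for all $x$ outside a set of area $o(1)$, the representative states within $R\sigma$ of $x$ match a triangular lattice of spacing $\sigma$ up to $o(\sigma)$.

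*The simulated series follows a true orbit.* Let $\Delta_t=X'_t-X_t^*$. Given their common cell, $X'_t$ and $X^*_t$ are independent and identically distributed. Hence $E^*|\Delta_t|^2\le(5/18+o(1))\sigma^2$. We have $X'_t=TX'_{t-1}+e_t \pmod 1$, with a bounded $e_t$ that equals $\Delta_t$ except with probability $1/n$.

Write $Tx=Ax+w(x)$, where $w$ is periodic. We may assume its Lipschitz constant is at most $10^{-4}$. The sequence $Y_t=X'_t+v_t$ is an orbit of $T$ if

$$v_t=Av_{t-1}-\big[e_t-w(X'_{t-1}+v_{t-1})+w(X'_{t-1})\big].$$

For $w=0$, a solution is

$$(\Gamma e)_t=\sum_{j\ge1}\lambda^{-j}e^u_{t+j}-\sum_{j\ge0}\lambda^{-j}e^s_{t-j}.$$

On integrable stationary functions of the simulated chain, $\Gamma$ has $L^1$ norm at most $1+2/(\lambda-1)$. The contraction principle therefore gives a stationary solution for our $w$ as well, with

$$E^*|v_0+e_0^s|\le(2/299+0.0002)\,E^*|e_0|.$$

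In particular $\bar d(Y,X^*)\to0$. With $c=c_n(X_0^*)$, we also have, for large $n$,

$$E^*\big|Y_0-c-(X_0'-c)^u-(X_0^*-c)^s\big|\le0.0037\,\sigma.\tag{5.3}$$

Thus $Y_0$ takes its two coordinates, nearly, from two independent points of a cell. We show that its law must be locally uniform, and then that (5.3) forbids this.

*Local uniformity.* Code $T$ by a Markov partition into curvilinear rectangles [1, 3]. Write $a_t$ for the symbols and $\pi(\omega)$ for the probability of a word $\omega$. The coding is one-to-one almost everywhere, and area is a Gibbs measure. We need three standard consequences of this and of bounded distortion.

1. The conditional probability of an allowed symbol, given an adjacent word, is bounded away from 0. It converges uniformly as the word grows.
2. Adding $r$ symbols at either end of a word multiplies its probability by at most $C\theta^r$, where $\theta<1$.
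3. The points with given $a_{-j}^k$ form a rectangle. Its side lengths are comparable to $\pi(a_0^k)$ and $\pi(a_{-j}^0)$, and its area is comparable to their product.

Fix $R$ and $r$. Let $k$ and $j$ be the first indices at which $\pi(a_0^k)\le R\sigma$ and $\pi(a_{-j}^0)\le R\sigma$. The words $a_{-j}^k$ divide the torus into *tiles*, with sides comparable to $R\sigma$. The words $a_{-j-r}^{k+r}$ divide these into *subtiles* of diameter $O(\theta^rR\sigma)$.

Lift the law of $Y$ to a shift-invariant law $\nu_n$ of the symbols. Since $\bar d(Y,X)\to0$, we have $\nu_n\to\pi$ weakly, and Lemma 1 gives $\liminf h(\nu_n)\ge h$. Let $\mathcal K_n$ be the relative entropy of $\nu_n(a_0\mid a_{-\infty}^{-1})$ with respect to $\pi(a_0\mid a_{-\infty}^{-1})$, regarded as a function of the past. By fact 1,

$$0\le E_{\nu_n}\mathcal K_n=-E_{\nu_n}\log\pi(a_0\mid a_{-\infty}^{-1})-h(\nu_n)\to0.$$

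The same holds with time reversed.

Pass from tiles to subtiles by adding the $2r$ symbols one at a time. When a symbol is added on the right, the conditional relative entropy is

$$\sum_\omega\nu_n(\omega)\,\mathrm{KL}\big(\nu_n(\cdot\mid\omega)\,\big\|\,\pi(\cdot\mid\omega)\big),\tag{5.4}$$

where $\omega$ runs over the current words, each with its origin marked. Shift each word so that it ends at time $-1$. By convexity and fact 1, its term is at most

$$E_{\nu_n}[\mathcal K_n;\ \text{the past ends in }\omega]+o(1)\nu_n(\omega),$$

uniformly in $\omega$.

A given past ends in only boundedly many marked words. Indeed, $\pi(a_0^k)$ must be comparable to $R\sigma$, so fact 2 leaves boundedly many positions for the origin, and the origin determines $j$. Hence (5.4) tends to 0. Additions on the left are symmetric.

By the chain rule and Pinsker's inequality, the law of the subtile given the tile, under $\nu_n$, approaches its law under $\pi$ in mean total variation.

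*A test function.* Call a tile *good* if its $2\sigma$-neighborhood lies in the square and the representative states there match a triangular lattice up to $o(\sigma)$. Good tiles cover area $1-o(1)$.

On a good tile, let $z$ be a point of that lattice. There are six vectors $q$ of length $4\pi/\sqrt3$, spaced at $60^\circ$, for which

$$\phi(y)=\cos\big(q\cdot(y-z)/\sigma\big)$$

equals 1 on the lattice. The axes $E^u$ and $E^s$ are orthogonal, so we can choose $q$ to make an angle between $30^\circ$ and $60^\circ$ with each. Put $\phi=0$ on the other tiles.

By the divergence theorem, $\phi$ has mean $O(1/R)$ over each tile. It varies by $O(\theta^rR)$ on a subtile. Local uniformity, with $r$ arbitrary, gives

$$\limsup_n|E^*\phi(Y_0)|=O(1/R).\tag{5.5}$$

We now compute this expectation from (5.3). With probability $1-O(R^{-1/2})-o(1)$, the state $c$ lies in a good tile at distance at least $\sqrt R\,\sigma$ from its boundary, and $Y_0$ lies in the same tile. In that case $\phi(Y_0)=\cos(q\cdot(Y_0-c)/\sigma)+o(1)$.

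Given $c$, the vectors $(X_0'-c)/\sigma$ and $(X_0^*-c)/\sigma$ are independent. Since the records are well spread, their laws approach that of $V$, suitably rotated, on average over the cells. Let $\chi(p)=E\cos(p\cdot V)$. As $0.0037|q|<0.027$, we obtain

$$E^*\phi(Y_0)\ge\inf\chi(q^u)\chi(q^s)-0.027-O(R^{-1/2})-o(1),\tag{5.6}$$

where the infimum is over orientations of the lattice.

By (5.2) and sixfold symmetry, the projection of $V$ on any unit vector has second moment $5/72$ and fourth moment $7/720$. Its sixth moment is at most $(11/32)E|V|^6<0.0019$. Taylor's lower bound for the cosine gives, with $x=|p|^2$,

$$\chi(p)\ge1-\frac{5x}{144}+\frac{7x^2}{17280}-\frac{0.0019\,x^3}{720}.$$

This polynomial is decreasing, because its derivative has negative discriminant. The larger of $|q^u|^2$ and $|q^s|^2$ is at most $4\pi^2$, where the polynomial exceeds $0.098$. The smaller is at most $8\pi^2/3$, where it exceeds $0.318$. So the infimum in (5.6) exceeds $0.031$. For large $R$ this contradicts (5.5). ∎

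The chains in Theorem 4 are Bernoulli [3], so each of their finite quantizations can be recovered in $\bar d$ by the block method of [12]. The loss comes from retaining only one cell of memory, even though the process being imitated is exactly Markov of order one. We have not evaluated the constants $b$, which may be small. Theorem 4 concerns near-minimizers of (5.1), and makes no claim about other local optima that a K-means algorithm may return.
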